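# Necessary conditions for sweeping systems whose moving set changes topology: a sharp criterion and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Principle for sweeping systems with a moving set $C(t)=\{x\in\mathbb R^n:\psi(t,x)\le0\}$ is known when $\nabla_x\psi$ does not vanish on the boundary. We determine how far this hypothesis can be relaxed. We assume that $\psi$ is $C^2$, that the velocity sets are convex, and that $\psi$ and $\nabla_x\psi$ vanish together only at isolated points, none at the initial or final time. Let $a=\partial_t\psi$ and $H=\nabla_x^2\psi$ at such a point. The Maximum Principle, with a possibly unbounded reaction coefficient, holds for all problems with a given pair $(a,H)$ if and only if $a<0$, or $a>0$ and $H$ is nonsingular or has $n-1$ positive eigenvalues. At other singular points the adjoint arc can blow up: with any exponent less than one for locally polynomial $\psi$, and faster than any prescribed rate for $C^\infty$ data.

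**Keywords:** Sweeping systems, optimal control, necessary conditions, constraint qualification, Morse singularities.

## 1. Introduction

In a sweeping process, a model due to Moreau [14], a point is kept inside a moving set by a reaction normal to the boundary. Adding a controlled drift gives the system
$$\dot x(t)\in f(t,x(t),u(t))-N_{C(t)}(x(t)),\qquad u(t)\in U.\tag{1.1}$$
Maximum principles for such systems were obtained in [1], [3], [7] and [16], among others. Our starting point is the work of de Pinho, Ferreira and Smirnov [8] on the problem
$$
(P)\quad\left\{\begin{array}{l}
\text{Minimize }\ \phi(x(T))\\[1mm]
\text{over processes }(x,u)\text{ of (1.1) on }[0,T]\text{ with }x(0)\in C_0,\ x(T)\in C_T,
\end{array}\right.
$$
where $C(t)=\{x\in\mathbb R^n:\psi(t,x)\le0\}$.

In [8], $|\nabla_x\psi|$ is bounded away from zero near the boundary of $C(t)$. Later results allow corners, local minimizers and free end times, but keep a hypothesis of this kind; see [9, A1], [2, (H4)] and [4, (H2.2)]. Chamoun and Zeidan [5] require it only along the optimal trajectory, together with uniform prox-regularity of the sets.

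For a fixed smooth function, a small change of level makes the gradient nonzero on the boundary. This is no longer true when $\psi$ depends on time. When a compact set $C(t)$ splits in two or acquires a hole, there is a point at which $\psi=0$ and $\nabla_x\psi=0$, and small perturbations do not remove it. Near such a point the velocity can be unbounded and uniqueness can fail. Moreover, minimizing the cost can force the trajectory through the point (Example 5.1).

We decide, in terms of $a=\partial_t\psi$ and $H=\nabla_x^2\psi$, which of these singular points are compatible with the Maximum Principle. We keep the hypotheses of [8] on $f$, $U$ and $\phi$. We assume that $\psi$ is $C^2$ and that its singular points are isolated and occur at times in $(0,T)$. The results are as follows.

1. If $a<0$, or if $a>0$ and $H$ is nonsingular or has $n-1$ positive eigenvalues, the Maximum Principle holds with an adjoint arc of bounded variation and a finite measure (Theorem 4.4). This covers almost every affine perturbation of any $C^2$ function $\psi$. The reaction coefficient may be unbounded, and the adjoint arc vanishes up to the last singular time $\tau$ of the trajectory. Neither feature can be avoided in general.
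2. For every other pair $(a,H)$, the Maximum Principle fails in a problem with smooth data and exactly one singular point (Theorem 5.7).
3. The failure cannot be repaired by allowing a jump of the adjoint arc. In the plane, the arc can exceed $(t-\tau)^{-\gamma}$ for any given $\gamma<1$ with $\psi$ polynomial near the singular point. With $\psi\in C^\infty$ it can exceed any prescribed rate (Theorem 5.7).

Away from singular points we use the exponential approximation of [7] and [8]. It breaks down at a singular point, where we study instead the funnel of outgoing trajectories. For this we adapt the invariant cone technique of hyperbolic dynamics [12, Section 6.2]. The link between uncontrolled sweeping by sublevel sets and gradient flows is known; see Daniilidis and Drusvyatskiy [6]. In the time of the gradient flow the singular instant lies at infinity, so our counterexamples are related in spirit to Halkin's example for infinite horizon problems [11].

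## 2. Preliminaries

This section fixes the notation and the hypotheses, and describes the conditions whose validity we study.

**Notation**

We write $\nabla\psi$ and $\nabla^2\psi$ for derivatives in $x$, $B_n$ for the closed unit ball, and $*$ for transposition. The limiting normal cone and subdifferential are $N^L$ and $\partial^L$; see [13] and [15]. The letter $K$ denotes positive constants that may change from line to line. The set of *singular points* is
$$\Sigma=\{(t,x):\ \psi(t,x)=0,\ \nabla\psi(t,x)=0\}.$$

**Definition 2.1.** A *process* on an interval is a pair $(x,u)$, with $x$ absolutely continuous and $u$ measurable, such that $x(t)\in C(t)$ for all $t$ and (1.1) holds a.e. A *solution* to $(P)$ is a global minimizer.

**Assumptions on the data of $(P)$**

- **A1:** $f$ is continuous and is $C^1$ in $x$, with $|f|\le M$ and $|\nabla_xf|\le M$ on $[0,T]\times\mathbb R^n\times U$.
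- **A2:** Every set $f(t,x,U)$ is convex.
- **A3:** $\psi$ is $C^2$, $\Sigma\subset(0,T)\times\mathbb R^n$, and every bounded subset of $\Sigma$ is finite.
- **A4:** $U\subset\mathbb R^m$ is compact.
- **A5:** $C_0\subset C(0)$ and $C_T$ are closed.
- **A6:** $\phi$ is Lipschitz.

A trajectory meets $\Sigma$ at finitely many times, so the choice of normal cone at singular points is immaterial. Every process satisfies
$$\dot x=f(t,x,u)-\xi\nabla\psi(t,x),\qquad \xi\ge0,\qquad \xi\,\psi(t,x)=0\quad\text{a.e.},\tag{2.1}$$
for a unique *reaction coefficient* $\xi$. The derivative of $\psi(t,x(t))$ vanishes at almost every contact time. At those times $\xi$ therefore equals
$$\Xi(t,x,u)=\frac{\partial_t\psi+\langle\nabla\psi,f\rangle}{|\nabla\psi|^2}.\tag{2.2}$$
In particular, $\xi$ is bounded on compact intervals on which the trajectory avoids $\Sigma$.

**Definition 2.2.** The *type* of a singular point is the pair $(a,H)=(\partial_t\psi,\nabla^2\psi)$ at that point. A type is *benign* if $a<0$, or if $a>0$ and $H$ is nonsingular or has $n-1$ positive eigenvalues.

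**Lemma 2.3.** Let $\psi$ be any $C^2$ function. For almost every $(c,c_0)\in\mathbb R^n\times\mathbb R$, the function $\psi(t,x)-\langle c,x\rangle-c_0$ satisfies A3 and all its singular points are benign.

*Proof.* Its singular set is $\Phi^{-1}(c,c_0)$, where $\Phi=(\nabla\psi,\ \psi-\langle\nabla\psi,x\rangle)$. This is a $C^1$ map between spaces of equal dimension, and a row operation gives $|\det D\Phi|=|\partial_t\psi\,\det\nabla^2\psi|$. By Sard's theorem, almost every $(c,c_0)$ is a regular value lying outside the null set $\Phi(\{0,T\}\times\mathbb R^n)$. Its preimage is closed and discrete, and $a\det H\ne0$ there. ∎

Fix a process $(\hat x,\hat u)$ with reaction coefficient $\xi$. A hat on $f$, $\psi$ or their derivatives means evaluation along this process. Set $I_b=\{t:\hat\psi(t)<0\}$.

**Definition 2.4.** A *multiplier on $[s,T]$* consists of a number $\lambda\ge0$, a function $p\in BV([s,T];\mathbb R^n)$ that is right continuous on $(s,T)$, and a finite signed measure $\eta$ on $[s,T]$ that is null in $I_b$. We require that $\xi|p|$ be integrable and that

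- **(a)** $\lambda+|p(T)|=1$;
- **(b)** $dp=\big(\xi\nabla^2\hat\psi-(\nabla_x\hat f)^*\big)p\,dt+\nabla\hat\psi\,d\eta$ as measures on $[s,T]$;
- **(c)** $\langle p(t),f(t,\hat x(t),u)\rangle\le\langle p(t),\hat f(t)\rangle$ for all $u\in U$, for a.e. $t$;
- **(d)** $-p(T)\in\lambda\,\partial^L\phi(\hat x(T))+N^L_{C_T}(\hat x(T))$;
- **(e)** $\xi\langle\nabla\hat\psi,p\rangle=0$ a.e.;
- **(f)** $t\mapsto|p(t)|^2-2\int_s^t\big\langle(\xi\nabla^2\hat\psi-(\nabla_x\hat f)^*)p,p\big\rangle$ is nondecreasing.

Conditions (a)–(d) are those of [8], apart from initial transversality, which we state separately. Condition (e) appears in [9], and (f) is an integrated form of the sign condition $\langle\nabla\hat\psi,p\rangle\,d\eta\ge0$ given there.

On intervals without singular times, (2.1) and (b) give
$$d\langle\nabla\hat\psi,p\rangle=\langle b,p\rangle\,dt+|\nabla\hat\psi|^2d\eta,\qquad b=\partial_t\nabla\hat\psi+\nabla^2\hat\psi\,\hat f-\nabla_x\hat f\,\nabla\hat\psi.\tag{2.3}$$
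The terms containing $\xi$ cancel, so $b$ stays bounded even near a singular time.

## 3. Approximating Problems away from the Singular Points

Here we treat a final arc that avoids $\Sigma$. The resulting conditions are essentially known [5], [8], [9]. We include a proof because we need local hypotheses and an estimate that is uniform in the initial time.

Let $s<T$ and let $D\subset C(s)$ be closed. Suppose that $(\hat x,\hat u)$ avoids $\Sigma$ on $[s,T]$ and solves
$$(P_{s,D})\qquad\text{Minimize }\phi(x(T))\text{ over processes on }[s,T]\text{ with }x(s)\in D,\ x(T)\in C_T.$$
By compactness there are $r\in(0,1]$ and $\beta_0,\eta_0>0$ such that $\psi\ge-\beta_0$ implies $|\nabla\psi|\ge\eta_0$ in the tube $|x-\hat x(t)|\le r$. Choose $\mu>1$ with $\mu\eta_0^2>|\partial_t\psi|+M|\nabla\psi|$ in the tube. Following [8], consider
$$\dot x=f(t,x,u)-e^{k\psi(t,x)}\nabla\psi(t,x),\qquad x(s)=c\in D.\tag{3.1}$$
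Inside the tube, $\psi$ decreases along (3.1) whenever $\xi_k:=e^{k\psi}\ge\mu$. Hence
$$\xi_k\le\mu,\qquad\psi\le(\log\mu)/k,\qquad-\xi_k\psi\le1/k.$$
The process $(\hat x,\hat u)$ satisfies the same bounds with $k=\infty$.

Let $x,x'$ be two such arcs in the tube, with data $(c,u,k)$ and $(c',u',k')$. Taylor's formula gives
$$\xi_k\langle\nabla\psi(t,x),x'-x\rangle\le\xi_k\big(\psi(t,x')-\psi(t,x)\big)+K|x-x'|^2\le K\Big(\frac1k+\frac1{k'}+|x-x'|^2\Big).$$
Adding the symmetric inequality and applying Gronwall's lemma, we obtain
$$\max|x-x'|^2\le K\Big(|c-c'|^2+\operatorname{meas}\{u\ne u'\}+\frac1k+\frac1{k'}\Big).\tag{3.2}$$

Give the pairs $(c,u)$, with $c\in D$ and $u$ a control, the complete metric $d_W=|c-c'|+\operatorname{meas}\{u\neq u'\}$. Let $W$ be a small closed ball centred at $(\hat x(s),\hat u)$. By (3.2), for large $k$ all solutions of (3.1) with data in $W$ stay in the tube up to time $T$.

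Any sequence of these solutions with $k\to\infty$ has a subsequence converging uniformly to a trajectory of (1.1) that starts in $D$, as in [8, Theorem 2.2]. Indeed, the arcs are uniformly Lipschitz and the $\xi_k$ have a weak-$*$ cluster point. The limit arc satisfies $\psi\le0$, and the limit coefficient vanishes where $\psi<0$. Assumption A2 and Filippov's lemma then give (2.1).

Set $\Omega=\{(x,v):x\in C_T,\ v\ge\phi(x)\}$ and
$$J_k(c,u)=\operatorname{dist}\big((x(T),\phi(\hat x(T))-\epsilon_k),\ \Omega\big),$$
where $x$ solves (3.1). This function is continuous on $W$. If $\epsilon_k$ is replaced by a fixed positive number, the previous paragraph and optimality show that $J_k>0$ on $W$ for large $k$. We can therefore choose $\epsilon_k\downarrow0$ so slowly that $J_k>0$ on $W$ for large $k$.

By (3.2), $\rho_k:=J_k(\hat x(s),\hat u)^{1/2}\to0$. Ekeland's principle [10] gives a pair $(c_k,u_k)$, within distance $\rho_k$ of $(\hat x(s),\hat u)$, that minimizes $J_k+\rho_kd_W(\cdot,(c_k,u_k))$ on $W$. Its trajectory $x_k$ tends uniformly to $\hat x$.

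Let $o_k$ be a point of $\Omega$ nearest to $(x_k(T),\phi(\hat x(T))-\epsilon_k)$. The pair $(c_k,u_k)$ remains a minimizer when the distance to $\Omega$ is replaced by the distance to $o_k$. This is a free end point problem whose terminal cost is smooth near $x_k(T)$. Needle variations and variations of $c$ give $\lambda_k\ge0$ and an arc $p_k$ such that $-(p_k(T),\lambda_k)$ is a unit proximal normal to $\Omega$ at $o_k$, and
$$\dot p_k=\big(\xi_k\nabla^2\psi_k-(\nabla_xf_k)^*\big)p_k+k\xi_kh_k\nabla\psi_k,\qquad h_k=\langle\nabla\psi_k,p_k\rangle,\tag{3.3}$$
$$\langle p_k,f(t,x_k,u)\rangle\le\langle p_k,f_k\rangle+\rho_k\ \text{ for all }u\in U\text{, a.e.},\qquad p_k(s)\in N_D^L(c_k)+\rho_kB_n.\tag{3.4}$$
The subscript $k$ denotes evaluation along $(x_k,u_k)$.

The last term of (3.3) has nonnegative inner product with $p_k$. Thus $p_k$ satisfies the analogue of (f) and is uniformly bounded. Put $d\eta_k=k\xi_kh_k\,dt$. The computation leading to (2.3), multiplied by $\operatorname{sign}h_k$ and integrated, gives
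$$\int_t^T|\nabla\psi_k|^2\,d|\eta_k|\le K_0\Big(|p_k(T)|+\int_t^T|p_k|\Big).\tag{3.5}$$
Here $K_0$ depends only on $M$ and on bounds for the first and second derivatives of $\psi$ in the unit tube around $\hat x$. Where $|\nabla\psi_k|<\eta_0$, we have $k\xi_k\le ke^{-k\beta_0}$. Hence the measures $\eta_k$ and the variations of the $p_k$ are uniformly bounded.

Pass to a subsequence along which $p_k\to p$ pointwise (Helly's theorem), $\lambda_k\to\lambda$, and $\eta_k$ and $\xi_k$ converge weak-$*$. We may also assume that, for a.e. $t$, $u_k(t)=\hat u(t)$ for all large $k$. Both weak-$*$ limits vanish on $I_b$, and the limit of (3.1) shows that $\xi_k$ tends to $\xi$.

Conditions (b), (c) and (f) pass to the limit. Condition (e) follows from $\int\xi_k|h_k|\le K/k$. The vector $-(p(T),\lambda)$ is a unit limiting normal to $\Omega$ at $(\hat x(T),\phi(\hat x(T)))$. Since $\Omega$ is the epigraph of the sum of a Lipschitz function and an indicator function, the limiting sum rule [13] gives (d). Estimate (3.5) passes to the limit by lower semicontinuity. After rescaling and making $p$ right continuous on $(s,T)$, we have the following result.

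**Proposition 3.1.** Assume A1–A6. If $(\hat x,\hat u)$ solves $(P_{s,D})$ and avoids $\Sigma$ on $[s,T]$, it has a multiplier on $[s,T]$ with $p(s)\in N^L_D(\hat x(s))$ and
$$\int_{(t,T]}|\nabla\hat\psi|^2\,d|\eta|\le K_0\Big(|p(T)|+\int_t^T|p|\Big),\qquad s\le t<T.\tag{3.6}$$

## 4. Maximum Principle for $(P)$

Let $(\hat x,\hat u)$ solve $(P)$. If it avoids $\Sigma$, Proposition 3.1 applies with $s=0$ and $D=C_0$. Otherwise let $\tau\in(0,T)$ be its last singular time. Translate so that $\hat x(\tau)=0$, and suppose that the type $(a,H)$ of $(\tau,0)$ is benign. We shall apply Proposition 3.1 on $[s,T]$ with a suitable initial set and let $s\downarrow\tau$.

The case $a<0$ cannot occur. In that case $\frac d{dt}\hat\psi\le\partial_t\hat\psi+M|\nabla\hat\psi|<0$ near $\tau$, which would give $\hat\psi>0$ just before $\tau$. Hence $a>0$.

Let $P$ be the orthogonal projector onto the positive eigenspace of $H$. Put $Q=I-P$ and $q=\operatorname{rank}Q$. Let $\alpha$ be the least positive eigenvalue of $H$, with $\alpha=1$ if $P=0$.

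We work in a box $Z=[\tau,\tau+\delta]\times rB_n$ that contains the graph of $\hat x$ over $[\tau,\tau+\delta]$ and no other singular point. Small constants are chosen in the following order: $\kappa\le1/4$, depending on $H$; then $\omega\le\min\{\alpha\kappa/4,\ a/2\}$; then $r$; then $\delta$. Each estimate involving $\omega$ below holds once the box is small enough. To begin with,
$$|\partial_t\psi+\langle\nabla\psi,f\rangle-a|\le\omega\quad\text{in }Z.\tag{4.1}$$

By (4.1), $\psi$ increases along any trajectory in $Z$ while it is negative. So a trajectory on $\{\psi=0\}$ cannot leave that set while it stays in $Z$. With the control $\hat u$, it solves
$$\dot x=f(t,x,\hat u(t))-\Xi(t,x,\hat u(t))\nabla\psi(t,x).\tag{4.2}$$
Conversely, $\psi$ is a first integral of (4.2) and $\Xi>0$. Thus solutions of (4.2) on $\{\psi=0\}\cap Z$ are trajectories of (1.1). We call them *boundary solutions*. Where $\nabla\psi\ne0$, the right side of (4.2) is measurable in $t$ and $C^1$ in $x$, with locally bounded derivative.

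Along a boundary solution put $w=\nabla\psi$ and $\nu=w/|w|$, and write $\xi$ for its reaction coefficient. Since $1/\xi\le2|w|^2/a$, we have
$$\dot w=\partial_t\nabla\psi+\nabla^2\psi\,f-\xi\nabla^2\psi\,w=-\xi(Hw+e),\qquad|e|\le\omega|w|.\tag{4.3}$$

**Lemma 4.1.** The inequality $|Pw|\le\kappa|Qw|$ is preserved forward in time along boundary solutions. Along a boundary solution issuing from $(\tau,0)$ it holds at all times, and $P\nu(t)\to0$ as $t\downarrow\tau$. In particular, $q\ge1$.

*Proof.* Let $V=|Pw|-\kappa|Qw|$. Where $V>0$ we have $|w|\le(1+1/\kappa)|Pw|$. Since $H$ is negative semidefinite on the range of $Q$, (4.3) gives, a.e. on that set,
$$\dot V\le-\xi\big(\alpha|Pw|-(1+\kappa)\omega|w|\big)\le-\xi|Pw|\,(\alpha-4\omega/\kappa)\le0.$$
This proves the first claim. For a solution issuing from $(\tau,0)$ we have $V(\tau)=0$, so $V\le0$ throughout. The same argument in smaller boxes allows arbitrarily small $\kappa$, whence $P\nu\to0$. Finally, $w\neq0$ along $\hat x$ for $t>\tau$, so $Q\ne0$. ∎

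**Lemma 4.2.** Let $\nu$ be a unit vector with $|P\nu|\le1/4$. Let $L\subset\nu^\perp$ be a subspace of dimension $q-1$ on which $|Pv|\le|v|/4$. Then $|Q\zeta|\le|P\zeta|$ for every $\zeta$ orthogonal to $L$ and to $\nu$.

*Proof.* On the orthogonal sum $L\oplus\mathbb R\nu$ we have $|Pv|\le|v|/2$, and hence $|Pv|\le|Qv|$. So $Q$ maps this sum bijectively onto its range. Choose $v$ in the sum with $Qv=Q\zeta$. From $\langle\zeta,v\rangle=0$ we get $|Q\zeta|^2=-\langle P\zeta,Pv\rangle\le|P\zeta||Q\zeta|$. ∎

The next lemma turns the nonuniqueness of outgoing trajectories into a transversality condition.

**Lemma 4.3.** For each $s\in(\tau,\tau+\delta)$ there is a compact set $D_s\ni\hat x(s)$ with the following properties.

1. Every point of $D_s$ is reached at time $s$ by a trajectory of (1.1) issuing from $(\tau,0)$.
2. If $\zeta\in N^L_{D_s}(\hat x(s))$ and $\zeta'$ is its orthogonal projection onto $\nabla\hat\psi(s)^\perp$, then $|Q\zeta'|\le|P\zeta'|$.

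*Proof.* If $q=1$, take $D_s=\{\hat x(s)\}$ and apply Lemmas 4.1 and 4.2 with $L=\{0\}$. If $q\geq2$, then $H$ is nonsingular because the type is benign. Let $h_0>0$ be the least modulus of its eigenvalues.

*Step 1: the funnel.* Taylor's formula gives, in $Z$,
$$\big|\psi(t,x)-a(t-\tau)-\tfrac12\langle Hx,x\rangle\big|\le\omega\,(t-\tau+|x|^2).\tag{4.4}$$
On $\{\psi=0\}\cap Z$ we deduce successively
$$t-\tau\le K|x|^2,\qquad\nabla\psi=Hx+o(|x|),\qquad|\nabla\psi|\ge\sqrt{t-\tau}/K.\tag{4.5}$$
Boundary solutions therefore satisfy $|\dot x|\le K/\sqrt{t-\tau}$. For small $\delta$, those starting in $\frac r2B_n$ exist up to time $\tau+\delta$ and stay in the interior of $rB_n$.

Let $D_s$ be the set of values at time $s$ of the boundary solutions issuing from $(\tau,0)$. The speed bound is integrable, so $D_s$ is compact by the Arzelà–Ascoli theorem. The same argument gives the following fact.

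> $(*)$ If $x_j$ are boundary solutions on $[\sigma_j,s]$ with $\sigma_j\downarrow\tau$ and $x_j(\sigma_j)\to0$, then all cluster points of $x_j(s)$ lie in $D_s$.

*Step 2: smooth approximations of the funnel.* Fix a boundary solution $x_*$ issuing from $(\tau,0)$. By Lemma 4.1 and (4.5), $|Px_*(\sigma)|=o(|x_*(\sigma)|)$ as $\sigma\downarrow\tau$. Then (4.4) gives $|x_*(\sigma)|^2\le K(\sigma-\tau)$, so $|Px_*(\sigma)|=o(\sqrt{\sigma-\tau})$. Define
$$S_\sigma=\{x\in rB_n:\ \psi(\sigma,x)=0,\ Px=Px_*(\sigma)\}.$$
Take $\omega<h_0/4$. By (4.4) and (4.5), $|x|^2$ is comparable to $\sigma-\tau$ on $S_\sigma$. Thus $S_\sigma$ shrinks to the origin, and $|P\nabla\psi|/|\nabla\psi|\to0$ uniformly on $S_\sigma$.

For $\sigma$ near $\tau$ we therefore have $|P\nabla\psi|\le\kappa|Q\nabla\psi|$ and $Q\nabla\psi\ne0$ on $S_\sigma$. So $S_\sigma$ is a compact manifold without boundary, of dimension $q-1$, whose tangent vectors satisfy $Pv=0$. The flow of (4.2) from time $\sigma$ to time $s$ maps it onto a compact $C^1$ manifold $S'_\sigma$ containing $x_*(s)$. By Lemma 4.1, $|P\nu|\le\kappa$ along this flow.

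A tangent vector $v$ transported by the flow satisfies $\langle w,v\rangle=0$. Linearizing (4.2) gives
$$\dot v=-\xi(Hv+e'+\vartheta\nu),\qquad|e'|\le\omega|v|,$$
for some scalar $\vartheta$. Differentiating $\langle w,v\rangle=0$ and using (4.3), we find $|\vartheta|\le2(|H|+\omega)|v|$.

Let $J=16P-Q$. Then $\langle Jv,Hv\rangle\ge h_0|v|^2$ and $|\langle Jv,\nu\rangle|=17|\langle v,P\nu\rangle|\le17\kappa|v|$. Hence, for $\kappa$ and $\omega$ small,
$$\frac12\frac d{dt}\langle Jv,v\rangle\le-\xi\big(h_0-16\omega-34\kappa(|H|+\omega)\big)|v|^2\le0.$$
Initially $\langle Jv,v\rangle\le0$. So every tangent vector to $S'_\sigma$ satisfies $|Pv|\le|v|/4$.

*Step 3: normals.* Let $\zeta$ be a proximal normal to $D_s$ at $x_*(s)$. For $K_1$ large, the function
$$F(x)=K_1|x-x_*(s)|^2-\langle\zeta,x-x_*(s)\rangle$$
is positive on $D_s\setminus\{x_*(s)\}$. Let $x_\sigma$ minimize $F$ on $S'_\sigma$. Since $F(x_\sigma)\le0$, property $(*)$ implies $x_\sigma\to x_*(s)$.

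The vectors $\nabla F(x_\sigma)$ are normal to $S'_\sigma$ and tend to $-\zeta$. Along a subsequence, the tangent spaces at $x_\sigma$ converge to a subspace $L$ that satisfies the hypotheses of Lemma 4.2 and is orthogonal to $\zeta$. Therefore the projection $\zeta'$ of $\zeta$ onto $\nabla\psi(s,x_*(s))^\perp$ satisfies $|Q\zeta'|\le|P\zeta'|$.

The point $x_*(s)\in D_s$ was arbitrary and $\nu$ is continuous on $D_s$. Hence the inequality extends to limiting normals. ∎

Any competitor in $(P_{s,D_s})$ can be preceded by a trajectory issuing from $(\tau,0)$, and that trajectory by $\hat x|_{[0,\tau]}$. So $(\hat x,\hat u)$ solves $(P_{s,D_s})$. Let $(\lambda_s,p_s,\eta_s)$ be given by Proposition 3.1. From now on $w=\nabla\hat\psi$, and $\xi$ is the reaction coefficient of $(\hat x,\hat u)$.

On $(s,\tau+\delta)$ we have $\xi>0$, so (e) and right continuity give $\langle w,p_s\rangle=0$. By (2.3) and (b), on this interval the pair $(p_s,\eta_s)$ solves
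$$d\eta=-\frac{\langle b,p\rangle}{|w|^2}\,dt,\qquad\dot p=\big(\xi\nabla^2\hat\psi-(\nabla_x\hat f)^*\big)p-\frac{\langle b,p\rangle}{|w|^2}\,w.\tag{4.6}$$
This linear system does not depend on $s$. Since $\xi|w|^2\ge a/2$, it implies
$$\dot p=\xi(Hp+e''),\qquad|e''|\le\omega|p|,\qquad d|\eta|\le K\xi|p|\,dt.\tag{4.7}$$

The vector $p_s(s+)=p_s(s)+\eta_s(\{s\})w(s)$ is orthogonal to $w(s)$, so it is the projection of $p_s(s)$ onto $w(s)^\perp$. By Lemma 4.3, the function $\Gamma=|Pp_s|^2-|Qp_s|^2$ satisfies $\Gamma(s+)\ge0$. By (4.7),
$$\tfrac12\dot\Gamma\ge\xi\big(\alpha|Pp_s|^2-\omega|p_s|^2\big)\ge\xi\omega\Gamma.$$
Consequently
$$|Qp_s|\le|Pp_s|\quad\text{on }(s,\tau+\delta).\tag{4.8}$$

Fix $t_1\in(\tau,\tau+\delta)$. On $[t_1,T]$, $\xi$ is bounded and $|w|$ is bounded away from zero at contact times. Conditions (a) and (f), with Gronwall's lemma, bound $p_s$ there uniformly in $s<t_1$. Then (3.6) bounds $\eta_s$, and (b) bounds the variation of $p_s$.

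Along a sequence $s\downarrow\tau$ we thus have $\lambda_s\to\lambda$, and $p_s\to p$ pointwise and $\eta_s\to\eta$ weak-$*$ on $[t_1,T]$. By (4.6), the arcs $p_s$ and the densities of $\eta_s$ also converge locally uniformly on $(\tau,\tau+\delta)$. The limit, made right continuous, satisfies (a)–(f) on compact subintervals of $(\tau,T]$. It satisfies (4.7) and (4.8) on $(\tau,\tau+\delta)$.

It remains to examine $p$ near $\tau$. If $P=0$, then (4.8) gives $p=0$ there. In general $|p|\le2|Pp|$, so $\frac d{dt}|Pp|\ge(\alpha-2\omega)\xi|Pp|$. This gives
$$|p(t)|\le2|p(t_1)|\exp\Big(-(\alpha-2\omega)\int_t^{t_1}\xi\Big),\qquad\int_\tau^{t_1}\xi|p|\le\frac{2|p(t_1)|}{\alpha-2\omega}.\tag{4.9}$$
Let $-\beta\le0$ be the least eigenvalue of $H$. By (4.1) and (4.3), $\frac d{dt}|w|^2\le2(\beta+\omega)(a+\omega)$. Since $w(\tau)=0$,
$$\xi(t)\ge\frac{a-\omega}{2(\beta+\omega)(a+\omega)(t-\tau)}.\tag{4.10}$$

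Thus $p(\tau+)=0$. By (4.7) and (4.9), $\dot p$ is integrable and $\eta$ is finite near $\tau$. Extending $p$ and $\eta$ by zero to $[0,\tau]$ gives a multiplier on $[0,T]$. For this fixed multiplier, (4.9) and (4.10) hold with arbitrarily small $\omega$ when $t_1$ is close enough to $\tau$. We have proved the following theorem.

**Theorem 4.4.** Assume A1–A6 and let $(\hat x,\hat u)$ solve $(P)$. Suppose that $\hat x$ avoids $\Sigma$, or that the last singular point it visits is benign. Then there is a multiplier on $[0,T]$ with $p(0)\in N^L_{C_0}(\hat x(0))$.

In the second case, let $\tau$ be the time of that visit and $(a,H)$ the type of the point. The multiplier can be chosen so that $p=0$ on $[0,\tau]$ and
$$|p(t)|=O\big((t-\tau)^\gamma\big)\quad\text{as }t\downarrow\tau,\qquad\text{for every }\gamma<\frac\alpha{2\beta}.$$
Here $\alpha$ is the least positive eigenvalue of $H$, $-\beta$ is its least eigenvalue, and $\alpha/0=\infty$. If $H$ has no positive eigenvalue, $p$ vanishes near $\tau$.

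## 5. Examples

We now show that Theorem 4.4 extends to no other type, and we measure the failure.

In [8, Theorem 4.1] the coefficient in the adjoint equation is not required to be the reaction coefficient. To cover that formulation too, we say that the *weak conditions* hold if there is a triple $(\lambda,p,\eta)$ on the whole interval such that:

- $\lambda\ge0$, $p$ has bounded variation, and $\eta$ is finite and null in $I_b$;
- (a), (c), (d) and initial transversality hold;
- (b) holds with $\xi$ replaced by some measurable $\tilde\xi\ge0$ that vanishes on $I_b$ and makes $\tilde\xi\,\nabla^2\hat\psi\,p$ integrable.

The conclusions of Theorem 4.4 and of [8, Theorem 4.1] each imply the weak conditions. Under these conditions $p$ cannot jump at a singular time, since $\nabla\hat\psi=0$ there.

The examples are posed on $[-1,1]$, with $C_T=C(1)$ and
$$\psi(t,x)=\theta(t)+g(x).$$
The origin is an isolated critical point of $g$, with $g(0)=0$. The function $\theta$ vanishes only at $t=0$. The functions $\theta$, $\dot\theta$, $f$ and the set $C_0$ become small with a parameter $\varepsilon>0$.

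It is enough to describe the data near the origin. Choose $r$ so that the origin is the only critical point in $rB_n$. Cut off $f$ and $g$ outside this ball, and add $c\rho$ to $g$, where $\rho$ is smooth, coercive, zero on $rB_n$ and positive elsewhere. By Sard's theorem applied to $-g/\rho$, for almost every $c>0$ the origin is the only critical point on the zero level. (For the $C^2$ function of Example 5.3, apply Sard's theorem separately on $\{y=z=0\}$ and on its complement.)

For small $\varepsilon$ we then have $\Sigma=\{(0,0)\}$. By (2.2) the speed is small on the shell $r/2\le|x|\le r$, so trajectories from $C_0$ never leave $rB_n$. Thus A1–A6 hold, and so does every hypothesis of [8] except its bound on the gradient.

In Examples 5.1–5.5 we write $x=(y,z,x_3,\dots,x_n)$ and take
$$\theta(t)=\varepsilon\big(t-\tfrac23t^2\big),\qquad f=(\varepsilon\varrho(t)uy,0,\dots,0),\qquad U=[-1,1].\tag{5.1}$$
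Here $\varrho$ is smooth, positive for $t<0$ and zero for $t\ge0$. The function $\theta$ increases up to $t_*=3/4$ and then decreases. We denote the first coordinate vector by $e_1$.

**Example 5.1 (a set that splits).** This example shows that the conclusion of Theorem 4.4 is sharp. Let $n=2$, $g=\frac12(\alpha y^2-\beta z^2)$ with $\alpha,\beta>0$, and $\phi=y$. Let $C_0=\{y_0\}\times[-y_0,y_0]$, where $y_0=\sqrt{-2\theta(-1)/\alpha}$. The dynamics are
$$\dot y=(\varepsilon\varrho u-\alpha\xi)y,\qquad\dot z=\beta\xi z.$$

If $z(-1)\ne0$, then $|z|$ is nondecreasing. The trajectory avoids $\Sigma$, so $\xi$ is bounded and $y(1)>0$. If $z(-1)=0$, then $z=0$ up to time $0$. The constraint forces $y(0)=0$, and $y=0$ afterwards. So the optimal trajectories are exactly those through the singular point.

Take $\hat u=0$ and
$$\hat x(t)=\big(\sqrt{-2\theta(t)/\alpha},\,0\big)\ \text{ on }[-1,0],\qquad\hat x(t)=\big(0,\sqrt{2\theta(t)/\beta}\big)\ \text{ on }[0,t_*],$$
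with $\hat x$ constant after $t_*$. The end point is interior to $C(1)$, so every multiplier has $p(1)=-\lambda e_1$ with $\lambda=1/2$. On $(0,t_*)$ we have $\xi=\dot\theta/(2\beta\theta)$ and $\dot p_1=\alpha\xi p_1$. Hence
$$p_1(t)=-\lambda\big(\theta(t)/\theta(t_*)\big)^{\alpha/(2\beta)}.$$
The threshold $\alpha/(2\beta)$ therefore cannot be raised.

On $(-1,0)$, (c) forces $p_1=0$, while (b) and initial transversality force $p_2=0$. So the vanishing of $p$ before the singular time is unavoidable. A bounded $\tilde\xi$ would give $p_1(0+)\ne0$, hence a jump. So the boundedness of the coefficient asserted in [8] must be given up.

Finally, every solution of (3.1) from $\hat x(-1)$ stays in $rB_2$ on the line $z=0$. For $t>0$ that segment does not meet $C(t)$. Thus the approximation theorem [8, Theorem 2.2] also fails here.

The next three examples share one mechanism. The optimal trajectory runs along the edge of the funnel issuing from the singular point.

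**Lemma 5.2.** Let $g(y,z)$ be $C^2$ near the origin, with an isolated critical point there. Let $h_3,\dots,h_n$ be real numbers. Consider the data (5.1) with
$$\psi=\theta(t)+g(y,z)+\sum_{i\ge3}\big(\tfrac12h_ix_i^2+x_i^4\big),\qquad C_0=\{(-3\theta(-1))^{1/3}e_1\},\qquad\phi=-y.$$
Suppose that, near the origin:

- **(G1)** $g(y,0)=y^3/3$, $g_z(y,0)=0$, $g_y(0,z)=0$, and $g_y\ge0$ when $y>0\ge z$.
- **(G2)** For $z>0$, $g_z(0,z)<0$ and $g_{yy}(0,z)=\ell(z)g_z(0,z)$ with $\ell\ge0$.
- **(G3)** Some positive $C^1$ function $Y(z)$ satisfies $g_y\ge y^2+y\,g_z\,Y'/Y$ for $y,z>0$.
- **(G4)** $\int_0^1\xi\,Y(z)\,dt=\infty$ along any trajectory with $x(0)=0$ and $y,z>0$ on $(0,1]$.

Then there is an optimal process that violates the weak conditions. Moreover, every multiplier of that process on $[s,1]$, with $0<s<t_*$, satisfies
$$p_1(t)=\frac12\exp\int_{\hat z(t)}^{\hat z(t_*)}\ell(z)\,dz,\qquad s\le t\le t_*,\tag{5.2}$$
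where $\hat z(t)>0$ is defined by $g(0,\hat z(t))=-\theta(t)$.

*Proof.* By (G1), every coordinate of a trajectory satisfies $|\dot x_i|\le K(1+\xi)|x_i|$. Since $\xi$ is locally bounded for $t\ne0$, each coordinate is positive, negative or zero throughout $[-1,0)$, and likewise throughout $(0,1]$. Before time $0$ the trajectory therefore stays on the positive $y$ axis, and the constraint gives $x(0)=0$.

Suppose that $y>0$ on $(0,1]$. If $z\le0$ there, then (G1) gives $\dot y\le0$, which is impossible. If $z>0$ there, then (G3) gives
$$\frac d{dt}\frac{Y(z)}y=\frac{\xi Y}y\Big(\frac{g_y}y-\frac{g_zY'}Y\Big)\ge\xi Y.$$
Hence $\int_0^1\xi Y\,dt\le Y(z(1))/y(1)$, contradicting (G4). So $y(1)\le0$ for every admissible process.

Take $\hat u=0$. Let $\hat x=(-3\theta)^{1/3}e_1$ on $[-1,0]$, let $\hat x=(0,\hat z,0,\dots,0)$ on $[0,t_*]$, and keep $\hat x$ constant afterwards. This arc is continuous, and each coordinate is monotone and $C^1$ inside each of the three pieces. It is therefore absolutely continuous. It satisfies (2.1) and has cost zero, so it is optimal.

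The end point is interior to $C(1)$, so (a) and (d) give $p(1)=e_1/2$. On the $z$ axis $g_y=g_{yz}=0$. Thus on $(0,1]$ the first component of (b) reads
$$\dot p_1=\tilde\xi\,g_{yy}\,p_1.$$
Since $g_{yy}\le0$, we get $p_1\ge1/2$ on $(0,1]$. But (c) forces $p_1=0$ a.e. on $[-1,0)$. So $p$ jumps at the singular time, and the weak conditions fail.

When $\tilde\xi=\xi$, we have $\xi g_{yy}=-\ell(\hat z)\dot{\hat z}$, and (5.2) follows. ∎

**Example 5.3 (a zero and a negative eigenvalue).** Let $\beta>0$ and
$$g=\tfrac13y^3-\tfrac12\beta z^2.$$
Conditions (G1)–(G3) hold with $\ell=0$ and $Y=1$. Condition (G4) follows from $\dot z=\beta\xi z$ and $z(0)=0$. So the weak conditions fail.

A $C^2$ modification makes the adjoint arc unbounded. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to $v^2/2$ near $v=0$. Put $c=\beta/(2\max|\chi''|)$. For small $z>0$ replace $g$ by
$$g=\tfrac13y^3-\tfrac12\beta z^2-\frac{c\,z^2\chi(y/z)}{\log(1/z)}.$$
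The new term is supported in $|y|\le z$, and its derivatives of order $j\le2$ are $O(z^{2-j}/\log(1/z))$. So $g$ is $C^2$ and has the same Hessian at the origin as before. For small $z>0$,
$$\tfrac12\beta z\le-g_z\le2\beta z,\qquad g_y\ge y^2-\frac{\beta y}{2\log(1/z)}\quad(y>0).$$
Hence (G3) holds with $Y=1/\log(1/z)$. Condition (G4) follows from $\xi Y\ge\dot z/(2\beta z\log(1/z))$. Here $\ell=c/(\beta z\log(1/z))$. By (5.2), $p_1(t)$ is a fixed positive multiple of $(\log(1/\hat z(t)))^{c/\beta}$, which tends to infinity as $t\downarrow0$.

**Example 5.4 (polynomial data).** Let $N\ge3$ be odd and
$$g=\frac{y^3}3-\frac N2z^Ny^2-\frac{z^{N+2}}{N+2}.$$
Then
$$g_y=y(y-Nz^N),\qquad-g_z=z^{N+1}+\tfrac12N^2z^{N-1}y^2.$$
The origin is the only critical point, and the Hessian vanishes there. Conditions (G1)–(G3) hold with $\ell=N/z$ and $Y=z^N$.

To check (G4), note that $y-Nz^N$ starts at zero and is nonincreasing wherever it is positive. So $y\le Nz^N$, and therefore $\dot z\le K\xi z^{N+1}$. This gives $\xi Y\ge\dot z/(Kz)$, whose integral diverges. By (5.2),
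$$p_1(t)=\tfrac12\big(\theta(t_*)/\theta(t)\big)^{N/(N+2)}.$$

**Example 5.5 (smooth data, arbitrary growth).** Let $\Lambda:(0,1]\to[1,\infty)$ be nonincreasing. Fix three disjoint closed intervals of positive length in $(1/2,1)$. For $j\ge1$, let $I_j,I'_j,I''_j$ be their images under $z\mapsto2^{-j}z$. Put
$$E(z)=e^{-1/z^2},\qquad t_j=\int_{I''_j}E.$$
Choose smooth $\chi_j\ge0$, supported in the interior of $I_j$, with $\int\chi_j=\log(2\Lambda(t_{j+2}))$. Set
$$\ell=\sum_j\chi_j,\qquad Y(z)=\exp\Big(-2\int_z^1\ell\Big).$$

Given numbers $c_j,c'_j\in(0,1]$, let $\varpi$ take values in $(0,1]$ and equal $c_j$ on $I_j$, $c'_j$ on $I'_j$, and $1$ on $I''_j$ and for $z\le0$. We build $\varpi$ from rescaled copies of fixed cutoff functions. Each of its derivatives then grows at most polynomially in $1/z$, whatever the numbers $c_j,c'_j$. Hence $G(z)=\int_0^zE\varpi$ is $C^\infty$, and $G(2^{-j})\ge t_j$. Define
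$$g=\frac{y^3}3-G(z)-\sum_jR_j,\qquad R_j=\delta_j^2\chi_j(z)G'(z)\big(1-\cos(y/\delta_j)\big).$$
The constants are chosen as follows.

- Take $c'_j$ so small that $\int_{I'_j}Y/G'\ge1$.
- Take $\delta_j>0$ with $4\delta_j^2|(\chi_jE)'|\le E$ on $I_j$. This gives $|\partial_zR_j|\le G'/2$ for every value of $c_j$.
- Take $c_j$ so small that $\|R_j\|_{C^j}\le2^{-j}$.

Then $g$ is $C^\infty$ and
$$\tfrac12G'\le-g_z\le\tfrac32G',\qquad g_y\ge y^2-\ell G'y\quad(y>0),\qquad g_{yy}(0,z)=-\ell G'.$$
So the origin is the only critical point, and (G1)–(G3) hold. Condition (G4) follows from $\xi Y\ge\frac23Y\dot z/G'$ and the choice of $c'_j$.

For small $t>0$ there is an index $j$ with $2^{-j-2}\le\hat z(t)\le2^{-j-1}$ and $2^{-j}\le\hat z(t_*)$. Since $\varepsilon\le1$, we have $t\ge\theta(t)=G(\hat z(t))\ge t_{j+2}$. Therefore (5.2) gives
$$p_1(t)\ge\tfrac12\exp\int\chi_j=\Lambda(t_{j+2})\ge\Lambda(t).$$

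**Example 5.6 (the case $a=0$).** Let $H=\operatorname{diag}(h_1,\dots,h_n)$, with $h_1$ the least eigenvalue, and let $\phi=-x_1$.

Suppose first that $h_1\ge0$. Take
$$\psi=-\varepsilon t^2+\tfrac12\langle Hx,x\rangle+|x|^4,\qquad f=0,\qquad C_0=C(-1).$$
Then $C(0)=\{0\}$. For $t>0$ we have $\Xi<0$, so $\xi=0$ a.e. All trajectories end at the origin, and $\hat x\equiv0$ is optimal.

Suppose next that $h_1<0$. Put $v=\sqrt{2\varepsilon/|h_1|}$ and take
$$\psi=\varepsilon t^2+\tfrac12\langle Hx,x\rangle+\sum_{h_i=0}x_i^4,\qquad f=2ve_1,\qquad C_0=[-3v,-v]\,e_1.$$
For $t<0$ trajectories stay on the first axis and cannot cross the origin, which lies outside $C(t)$. Hence $x_1(0)\le0$. The coordinates with $h_i\ge0$ vanish at all times, since $x_i\dot x_i\le0$. So $|x_1|\le v|t|$ at every contact time. For $t>0$, the function $x_1-2vt$ is therefore constant on any interval where it is positive, and so it never becomes positive. Thus $\hat x(t)=2vte_1$ is optimal.

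In both cases $\hat x(t)$ is interior to $C(t)$ for $t\ne0$. The weak conditions would give $p\equiv e_1/2$. This vector is not normal to $C_0$ at $\hat x(-1)$, so the conditions fail.

These examples cover every type that is not benign. Such a type has either $a=0$, which is Example 5.6, or $a>0$ and two eigenvalues $h_1=0$ and $h_2\le0$. In the latter case use Example 5.3 if $h_2<0$ and Example 5.4 if $h_2=0$. Lemma 5.2 supplies the remaining eigenvalues. An orthogonal change of coordinates produces the matrix $H$. An affine change of time moves the interval to $[0,T]$ and gives $a$ any prescribed positive value. This proves our last theorem.

**Theorem 5.7.** Each problem below satisfies A1–A6, has coercive $\psi$ and $C_T=C(T)$, and has exactly one singular point, at a time $\tau$.

1. For every type $(a,H)$ that is not benign, there is a problem with $C^\infty$ data and a singular point of that type in which an optimal process violates the weak conditions. The function $\psi$ is polynomial near the singular point. Hence the Maximum Principle of Theorem 4.4 holds for all problems with a given type if and only if that type is benign.

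2. In each of the following cases there are a problem, an optimal process and a number $\delta>0$ such that every multiplier on $[s,T]$, for every $s\in(\tau,\tau+\delta)$, satisfies
$$|p(t)|\ge\Lambda(t-\tau),\qquad s\le t\le\tau+\delta.$$
   - The type is any given non-benign type with $a>0$, $\psi$ is $C^2$, and $\Lambda$ is some function with $\Lambda(0+)=\infty$.
   - The dimension is $2$, $\psi$ is polynomial near the singular point, and $\Lambda(t)=t^{-\gamma}$ for any given $\gamma\in(0,1)$.
   - The dimension is $2$, $\psi$ is $C^\infty$, and $\Lambda:(0,1]\to[1,\infty)$ is any given nonincreasing function.

Multipliers on each $[s,T]$ do exist, by Proposition 3.1 with $D=\{\hat x(s)\}$. Part 2 shows that, as long as (a), (b) and (d) are retained after the singular time, no $L^q$ bound with $q>1$ holds for all locally polynomial $\psi$. For $C^\infty$ data the adjoint arc need not even be integrable.
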